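# A Dimension Gap for Weakly Minimal Points of Preferences that Admit Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the set of weakly minimal points can be when preferences on $\mathbb R^n$ are generated by a strongly star-shaped cone of the class introduced by Rubinov and Gasimov. If the strict preference has no cycles, the largest Hausdorff dimension is $n-1$. If its shortest cycle has length $m$, then $m\le n$ and the dimension is at most $n-1-c/(m\log m)$, where $c>0$ is an absolute constant. For $3\le m\le n$, suitable unions of $m$ polyhedral cones have fractal sets of minimal points with dimension arbitrarily close to $n-1-1/(m-1)$. This determines the gap up to a logarithmic factor.

**Key words.** cycles, entropy, Hausdorff dimension, nontransitive preferences, vector optimization.

## 1. Introduction

A problem of vector optimization usually has many solutions, and the size of their set determines how hard it is to describe. If $n$ criteria are compared by a closed convex cone $K\ne\mathbb R^n$ with nonempty interior, the weakly minimal points lie on a Lipschitz hypersurface and can fill it. For the coordinate-wise order, the sharp bound on their $(n-1)$-dimensional measure in the unit cube was found in [4].

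Rubinov and Gasimov [13] extended minimality and its scalarization to a class $\mathcal K(\mathbb R^n)$ of strongly star-shaped cones. A typical member is a finite union of convex cones with a common interior point. Such preferences may have cycles. For example, take three criteria and accept a change when two of them rise by nearly the same amount while the third moves by at most three times that amount. The changes $(1,1,-2)$, $(1,-2,1)$, $(-2,1,1)$ are strict improvements and add up to zero. No smooth surface can then consist of weakly minimal points. One might guess that these points form at most a curve. One might also guess that, if the cones are very thin, they can form a fractal of dimension almost two. We show that both guesses are wrong.

For $K\in\mathcal K(\mathbb R^n)$, let $\delta(K)$ be the supremum of the Hausdorff dimensions of sets of weakly minimal points, and let $m(K)$ be the length of the shortest cycle of the strict preference. Without cycles, $\delta(K)=n-1$. Our main result is that
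$$
\frac{c}{m\log m}\ \le\ n-1-\sup\{\delta(K):\ m(K)=m\}\ \le\ \frac1{m-1},\qquad 3\le m\le n, \tag{1.1}
$$
with an absolute constant $c>0$. The left-hand bound does not depend on how thin the cone is or how narrowly the cycle closes. In particular, a single set of weakly minimal points of dimension greater than $n-1-c/(n\log n)$ forces the existence of a linear function that increases with the strict preference. We also obtain unions of three polyhedral cones for which $\delta(K)$ is not an integer. We do not know whether the logarithm in (1.1) can be removed, and we do not determine the exact supremum for any $m\ge3$.

Cycles and the emptiness of the set of undominated points have long been studied in spatial voting [12, 14]. We know of no earlier bound of the form (1.1). Related bounds exist for sets avoiding approximate arithmetic progressions [6], but there the loss of dimension vanishes as the tolerance tends to zero.

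The proof rests on a power bound for lattice sets without directed closed walks. In the plane, excluding the shortest such walks amounts to excluding corners. This cannot suffice, since Behrend's construction gives corner-free subsets of an $M\times M$ grid with $M^{2-o(1)}$ points [1, 8]. The closest result is the power bound of Gowers and Long [7] for 2-increasing sequences, which also combines acyclicity with induction on scales. Their condition survives passage to a coarser grid. Ours concerns only points on a common line and does not. We use entropy along nested cubes, as in [10], together with an inequality of Shearer's type [2]. The exponent in our examples is that of the grid example in the joints problem [9].

Section 2 fixes the notation. Section 3 treats shortest cycles and preferences without cycles. Examples, including those giving the right-hand side of (1.1), are in Section 4. Two probabilistic tools are established in Section 5 and applied to lattice sets in Section 6. The dimension gap is deduced in Section 7.

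## 2. Preliminaries

Let $n\ge2$. Following [13], a closed conic set $K\subset\mathbb R^n$ belongs to $\mathcal K(\mathbb R^n)$ if there is a point $u\in\operatorname{int}K$ such that every ray issuing from $u$ meets the boundary of $K$ at most once and $K$ contains no line parallel to $u$. The set of such points is $U(K)$. This class contains every finite union of closed convex cones, different from $\mathbb R^n$, with a common interior point [13, Corollary 4.1]. The only properties of $u\in U(K)$ that we need are the following (see [13, Proposition 2.1]):
$$
u\in\operatorname{int}K,\qquad 0\notin\operatorname{int}K,\qquad \operatorname{int}K+\lambda u\subset\operatorname{int}K\quad(\lambda\ge0). \tag{2.1}
$$

Write $x\gg_Ky$ if $x-y\in\operatorname{int}K$. A point $\bar s$ of a closed set $S$ is *weakly minimal* if $(\bar s-\operatorname{int}K)\cap S=\emptyset$, and *minimal* if $(\bar s-K)\cap S=\{\bar s\}$. The weakly minimal points form the set $\operatorname{W-Min}_KS$. We put
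$$
\delta(K)=\sup\{\dim_H\operatorname{W-Min}_KS:\ S\subset\mathbb R^n\text{ closed}\},
$$
where $\dim_H$ is Hausdorff dimension [5].

Call $A$ an *antichain* if $(A-A)\cap\operatorname{int}K=\emptyset$. Each set $\operatorname{W-Min}_KS$ is an antichain. The closure of an antichain is an antichain, and all its points are weakly minimal in it. Hence $\delta(K)$ is the supremum of the dimensions of antichains.

Logarithms are natural, $\mathbf 1=(1,\dots,1)$, and $H$ denotes Shannon entropy. We use the chain rule, the fact that conditioning does not increase entropy, and Pinsker's inequality: the total variation distance between two laws is at most the square root of their relative entropy [3].

## 3. Cycles and their Properties

A *cycle of length $m$* is a chain $x_1\gg_K\dots\gg_Kx_m\gg_Kx_1$. One exists exactly when some $m$ vectors of $\operatorname{int}K$ have zero sum. Let $m(K)$ be the least such $m$, with $m(K)=\infty$ if there are no cycles.

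PROPOSITION 3.1. *Let $K\in\mathcal K(\mathbb R^n)$, $u\in U(K)$ and $m=m(K)<\infty$. Then $2\le m\le n$, and there are $v_1,\dots,v_m\in\operatorname{int}K$ with zero sum such that $v_1,\dots,v_{m-1},u$ are linearly independent.*

*Proof.* By (2.1), $m\ge2$. Take $m$ vectors of $\operatorname{int}K$ with zero sum and subtract a small positive multiple of $u$ from one of them. After rescaling, $-u$ is a sum of $m$ vectors of $\operatorname{int}K$. Carathéodory's theorem gives $-u=w_1+\dots+w_l$ with $l\le m$ and linearly independent $w_i\in\operatorname{int}K$. The vectors $v_i=w_i+u/l$ lie in $\operatorname{int}K$ and have zero sum, so $l=m$ and $m\le n$. Finally, $v_1,\dots,v_{m-1},u$ span the same space as $w_1,\dots,w_m$. ∎

PROPOSITION 3.2. *Let $K\in\mathcal K(\mathbb R^n)$. Then $\delta(K)\le n-1$. If there are no cycles, then some linear function is positive on $\operatorname{int}K$, and $\delta(K)=n-1$.*

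*Proof.* The differences of points of an antichain avoid a conic neighbourhood of $\pm u$. Hence the antichain is the graph of a Lipschitz function on a subset of a hyperplane transversal to $u$.

If there are no cycles, the convex hull of $\operatorname{int}K$ is an open convex cone not containing zero. Some linear function is therefore positive on it. The kernel of this function is an antichain. ∎

## 4. Examples

We begin with preferences given by a vote among the criteria. For them, fractals bring no gain.

EXAMPLE 4.1. Let $\mathcal W$ be a nonempty family of nonempty subsets of $\{1,\dots,n\}$, and let
$$
K=\bigcup_{W\in\mathcal W}\{x:\ x_i\ge0\text{ for all }i\in W\}.
$$
Then $\delta(K)$ equals the largest size $a$ of a set of indices containing no member of $\mathcal W$.

Indeed, the coordinate subspace of such a set is an antichain. For the upper bound we use the projection inequality of [4]: if no point of a finite set $B\subset\mathbb Z^I$ strictly exceeds another in every coordinate, then $|B|\le\sum_{i\in I}|\pi_iB|$, where $\pi_i$ deletes coordinate $i$.

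Let $A\subset[0,1)^n$ be an antichain and $B=\{\lfloor Mx\rfloor:x\in A\}$. The inequality applies to the projection of $B$ onto any set $I$ of coordinates that contains a member of $\mathcal W$. Applying it repeatedly gives $|B|\le n!\,M^a$, so $\dim_HA\le a$.

Other unions of polyhedral cones behave differently.

THEOREM 4.1. *Let $3\le m\le n$ and $d<n-1-1/(m-1)$. There are a union $K\in\mathcal K(\mathbb R^n)$ of $m$ polyhedral cones with $m(K)=m$ and a compact set $S$ with $\dim_HS>d$, all of whose points are minimal.*

*Proof.* Take an integer $\lambda\ge m$ so large that $[\lambda,2\lambda]$ contains distinct primes $\lambda_1,\dots,\lambda_m$. Put $M=\lambda^{m-1}$ and $\theta=1/(2M)$. For $j=1,\dots,m$, let $K_j$ consist of all $x$ such that
$$
x_i\le(1+\theta)x_{i'},\qquad |x_l|\le m\,x_i\qquad\big(i,i'\in\{1,\dots,m\}\setminus\{j\},\ \ 1\le l\le n\big).
$$
Let $K=\bigcup_jK_j$. The vector $\mathbf 1$ is interior to every $K_j$, so $K\in\mathcal K(\mathbb R^n)$.

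The vector with $j$th coordinate $1-m$, with the other first $m$ coordinates equal to $1$, and with the rest zero is interior to $K_j$. These $m$ vectors have zero sum. On the other hand, for $i\le m$ the coordinate $x_i$ is positive on $K_j\setminus\{0\}$ whenever $j\ne i$. So a cycle must use all $m$ cones, and $m(K)=m$.

Let $B=5M$ and
$$
S_i=\Big\{\sum_{p\ge0}d_pB^{-p}:\ d_p\in\lambda_i\mathbb Z\cap[0,M)\Big\},\qquad S=S_1\times\dots\times S_m\times[0,1]^{n-m}.
$$
The product of the $S_i$ is self-similar, with ratio $1/B$ and at least $(\lambda^{m-2}/2)^m$ disjoint pieces. Hence
$$
\dim_HS\ge n-m+\frac{m\log(\lambda^{m-2}/2)}{\log(5\lambda^{m-1})}.
$$
The right-hand side tends to $n-1-1/(m-1)$ as $\lambda\to\infty$.

It remains to show that $(S-S)\cap K=\{0\}$. Suppose that the difference $x\ne0$ of two points of $S$ lies in $K_j$. Then the two points differ in their first $m$ coordinates. Let $p$ be the first position at which the digits of one of these coordinates differ, and let $\Delta_i\in\lambda_i\mathbb Z$ be the differences of the digits at that position. Then
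$$
|\Delta_i|\le M-1,\qquad |B^px_i-\Delta_i|<1/5\qquad(i\le m).
$$
For $i,i'\ne j$, the definition of $K_j$ gives $|\Delta_i-\Delta_{i'}|\le\theta M+2/5<1$. So these $m-1$ integers coincide. Their common value is divisible by $\prod_{i\ne j}\lambda_i\ge M$, and is therefore zero.

Thus $\Delta_j\ne0$ and $B^p|x_j|>\lambda-1/5$, whereas $B^pm\,x_i<m/5$ for $i\ne j$. This contradicts $|x_j|\le m\,x_i$. ∎

EXAMPLE 4.2. The star-shaped structure is needed for a loss of dimension. In $\mathbb R^3$, take three nonzero vectors with zero sum and a plane through the origin containing none of them. Surround the vectors by closed convex cones so thin that they meet the plane only at zero. Their union generates a cycle, and yet the plane is a two-dimensional antichain.

## 5. Random Forward Steps

Fix a function $w\in C^2(\mathbb R)$ that is positive on $(1,2)$, vanishes elsewhere, is symmetric about $3/2$, and satisfies $\int w^2=1$. For $0<\eta<1/2$ consider the probability density
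$$
v(s)=\eta^{-1}w(s/\eta)^2 .
$$
Constants depending only on $w$ are regarded as absolute.

Let $\mathbb T=\mathbb R/\mathbb Z$. We first show that a nearly uniform density on $\mathbb T$ is preserved exactly by a forward step whose law is close to $v$.

PROPOSITION 5.1. *Let $f$ be a piecewise constant probability density on $\mathbb T$, and let $d=\int f\log f$. There are probability densities $g(x,\cdot)$ on $(0,\infty)$ such that:*

(1) *if $x$ has density $f$ and $s$ has conditional density $g(x,\cdot)$, then $x+s$ has density $f$ on $\mathbb T$;*

(2) *with an absolute constant $C_1$,*
$$
\int_0^1f(x)\int_0^\infty\sqrt{g(x,s)v(s)}\,ds\,dx\ge1-C_1d .
$$

*Proof.* Extend $f$ periodically, and put $F(x)=\int_0^xf$ and $G(y)=\inf\{x:F(x)\ge y\}$. Let $U$ be uniform on $[0,1]$ and let $V$ be independent with density $w^2$. Set
$$
x=G(U),\qquad s=G(U+\eta V)-G(U).
$$
Since $G(y)-y$ has period one, (1) holds, with
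$$
g(x,s)=f(x+s)\,v\big(F(x+s)-F(x)\big).
$$

The function $G$ is increasing, and $G'=1/(f\circ G)$ almost everywhere. Thus $\int_0^1G'\le1$ and $\int_0^1\log G'=-d$. Put
$$
\rho=G'(U+\eta V),\qquad \omega=s/(\eta V),\qquad \Xi(z)=z-1-\log z .
$$
Condition on $V$. Then $\mathbb E\rho\le1$, $\mathbb E\log\rho=-d$ and $\mathbb E\omega=1$. Moreover, $\omega$ is at least the mean of $G'$ on $[U,U+\eta V]$, so Jensen's inequality gives $\mathbb E\log\omega\ge-d$. Consequently $\mathbb E\,\Xi(\rho)\le d$ and $\mathbb E\,\Xi(\omega)\le d$.

There is an absolute constant $C$ such that, for all $y\in[1,2]$ and $\rho,\omega>0$,
$$
\sqrt\rho\,w(\omega y)\ge w(y)\big(1+\tfrac12\log\rho\big)+yw'(y)(\omega-1)-C\big(\Xi(\rho)+\Xi(\omega)\big). \tag{5.1}
$$
For $(\rho,\omega)\in[1/2,2]^2$ this is Taylor's formula at $(1,1)$. Outside this square, the left-hand side is nonnegative and $1+|\log\rho|+|\omega-1|$ is bounded by a constant multiple of $\Xi(\rho)+\Xi(\omega)$.

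The integral in (2) equals
$$
\mathbb E\sqrt{\frac{v(s)}{g(x,s)}}=\int_1^2w(y)\,\mathbb E\big[\sqrt\rho\,w(\omega y)\,\big|\,V=y\big]\,dy .
$$
By (5.1), it is at least $1-d/2-2Cd$. ∎

The next assertion is a standard type of estimate by Hellinger distances (compare [11, Chapter V]). It lets us add the errors of many steps before taking a square root.

PROPOSITION 5.2. *Let $\mathcal G_0\subset\dots\subset\mathcal G_r$ be $\sigma$-algebras and let $X$ be $\mathcal G_0$-measurable. Suppose that the real random variable $s_i$ is $\mathcal G_i$-measurable and has conditional density $g_i$ given $\mathcal G_{i-1}$. Put $h_i=1-\int\sqrt{g_iv}$ and $h=\sum_i\mathbb Eh_i$. Let $W$ be independent of $X$, with $r$ independent coordinates of density $v$. Then the laws of $(X,s_1,\dots,s_r)$ and $(X,W)$ differ by at most $2\sqrt{2h}+10h$ in total variation.*

*Proof.* Put $\zeta_i=\sqrt{v(s_i)/g_i(s_i)}$. Integrating successively in $s_r,\dots,s_1$, we obtain for every measurable set $\mathcal E$
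$$
\mathbb E\Big[1_{\mathcal E}(X,s)\prod_i\zeta_i^2\Big]\le\Pr\{(X,W)\in\mathcal E\}.
$$
So the distance is at most $\mathbb E(1-\prod\zeta_i^2)_+$. We have
$$
\Big(1-\prod\zeta_i^2\Big)_+\le2\Big|\sum(\zeta_i-1)\Big|+4\sum(\zeta_i-1)^2 .
$$
This is clear if some $\zeta_i<1/2$. Otherwise it follows from $\log\zeta\ge(\zeta-1)-(\zeta-1)^2$.

Given $\mathcal G_{i-1}$, the mean of $\zeta_i-1$ is $-h_i$ and its second moment is at most $2h_i$. The variables $\zeta_i-1+h_i$ are orthogonal, so $\mathbb E|\sum(\zeta_i-1)|\le\sqrt{2h}+h$. The assertion follows. ∎

## 6. Acyclic Sets of Lattice Points

Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb Z^r$, and let $e_0=-\mathbf 1$. Call a finite set $E\subset\mathbb Z^r$ *acyclic* if there is a function $t:E\to\mathbb R$ such that $t(P)<t(P')$ whenever $P'-P$ is a positive multiple of one of $e_0,\dots,e_r$. Equivalently, $E$ contains no closed walk made of such steps. After a small perturbation we may assume that $t$ is injective.

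Let $r\ge2$ and fix
$$
\varepsilon=\frac1{100},\qquad N=\Big\lceil\frac{400\|w\|_\infty^2}{\varepsilon}\Big\rceil,\qquad \eta=\frac\varepsilon r,\qquad k=\frac{Nr^3}{\varepsilon}.
$$
Then $k$ and $\eta k=Nr^2$ are integers.

Divide a cube $\Omega=\{0,\dots,kb-1\}^r$ into *blocks* $\Omega_q$ of side $b$, indexed by $q\in\{0,\dots,k-1\}^r$. Let $P$ be a random point of an acyclic set $E\subset\Omega$, with any distribution. Let $Q$ be the index of its block and $\ell_i$ the line through $P$ parallel to $e_i$. Put
$$
D_i=\mathbb E\log\frac{|\ell_i\cap\Omega|}{|\ell_i\cap\Omega_Q|}-H(Q\mid\ell_i),\qquad D=\sum_{i=0}^rD_i. \tag{6.1}
$$
The number $D_i$ is the mean relative entropy of the law of $Q$ given $\ell_i$ with respect to the law of the block of a uniform point of $\ell_i\cap\Omega$. In particular $D_i\ge0$.

For $i\ge1$ we have $D_i=\log k-H(Q_i\mid\ell_i)$, and $\ell_i$ determines all other coordinates of $Q$. Hence
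$$
H(Q)=\sum_{i=1}^rH(Q_i\mid Q_1,\dots,Q_{i-1})\ge r\log k-\sum_{i=1}^rD_i. \tag{6.2}
$$

Call a block $q$ of positive probability *splittable* if, for some $\tau$, the indicator $T$ of the event $t(P)\le\tau$ satisfies, conditionally on $Q=q$,
$$
\varepsilon\le\Pr\{T=1\}\le1-\varepsilon,\qquad \sum_{i=1}^rH(T\mid\ell_i)\le\tfrac12H(T). \tag{6.3}
$$
The first condition implies $H(T)>4\varepsilon$. Let $\sigma$ be the probability that $Q$ is splittable.

PROPOSITION 6.1. *There is an absolute constant $c_0>0$ such that $D+\sigma\ge c_0$.*

*Proof.* We may assume that $D\le1$. All constants implied by $O(\cdot)$ are absolute. By (6.2), $Q$ is within $\sqrt D$ of the uniform law in total variation.

For a block $q$ of positive probability, put
$$
\begin{aligned}
\alpha(q)&=\min\{\tau:\Pr(t(P)\le\tau\mid Q=q)\ge\varepsilon\},\\
\beta(q)&=\min\{\tau:\Pr(t(P)\le\tau\mid Q=q)>1-\varepsilon\},
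\end{aligned}
$$
and $I(q)=[\alpha(q),\beta(q)]$. Each of the events $t(P)<\alpha(Q)$ and $t(P)>\beta(Q)$ has probability less than $\varepsilon$.

Identify $\mathbb T^r$ with $[0,1)^r$, and write $\alpha(x),\beta(x),I(x)$ for the values at the block $\lfloor kx\rfloor$. An assertion about these values at a block of probability zero is counted as false.

Let $X$ be uniform on $\mathbb T^r$, and let $W$ be independent of $X$, with independent coordinates of density $v$. Put
$$
Y=X+W,\qquad Z=X+3\eta\mathbf 1 .
$$
The point $Y$ is uniform and independent of $W$, and $3\eta\mathbf 1-W$ has the same law as $W$. Therefore $(Y,Z)$ has the same law as $(X,Y)$. We shall show that, unless $D+\sigma$ is bounded below, the intervals at these three points are ordered cyclically with positive probability.

(1) We first prove that
$$
\Pr\{\alpha(X)<\beta(Y)\}\ge1-4\varepsilon-O(\sqrt D). \tag{6.4}
$$

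Attach to $P$ the point $X^0=(Q+\xi)/k$, where $\xi$ is independent and uniform on $[0,1)^r$. For $i\ge1$, given $\ell_i=\ell$, the coordinate $X^0_i$ has a piecewise constant density $f_\ell$, and $\mathbb E\int f_{\ell_i}\log f_{\ell_i}=D_i$.

Modify the pair $(P,X^0)$ in $r$ steps. At step $i$, let $\ell$ be the line in direction $e_i$ through the current lattice point. Increase the $i$th coordinate of the attached point, modulo one, by an increment $s_i$ supplied by Proposition 5.1 for $f_\ell$. Then draw a new lattice point from the law of $P$ conditioned on $\ell_i=\ell$ and on lying in the block of the new attached point. By Proposition 5.1(1), each step preserves the law of the pair. Denote the final pair by $(P',X^0+s)$.

Since the law is preserved, Proposition 5.1(2) gives $h\le C_1D$ in Proposition 5.2. Thus $(X^0,s)$ and $(X,W)$ differ by $O(\sqrt D)$ in total variation. In particular, with probability at least $1-2r\eta-O(\sqrt D)$,
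$$
X^0\in[0,1-2\eta)^r,\qquad s\in[\eta,2\eta]^r .
$$
On this event step $i$ strictly increases the $i$th block coordinate, because $\eta\ge1/k$. Hence $t(P)<t(P')$.

Both $P$ and $P'$ have the original law. Outside a further event of probability at most $2\varepsilon$, we therefore have
$$
\alpha(X^0)\le t(P)<t(P')\le\beta(X^0+s).
$$
Replacing $(X^0,s)$ by $(X,W)$ gives (6.4).

(2) Next we prove that
$$
\Pr\{\alpha(Z)<\beta(X)\}\ge1-7\varepsilon-O(\sqrt D). \tag{6.5}
$$

Let $Q^*$ be the block of a uniform point of $\ell_0\cap\Omega$. The laws of $(\ell_0,Q^*)$ and $(\ell_0,Q)$ differ by at most $\sqrt D$. So $Q^*$ is within $2\sqrt D$ of the uniform law.

Call a pair $(\ell,q)$ *usable* if $\ell\cap\Omega_q$ contains a point of $E$ at which the value of $t$ lies in $I(q)$. The pair $(\ell_0,Q)$ fails to be usable with probability at most $2\varepsilon$. Hence $(\ell_0,Q^*)$ fails with probability at most $2\varepsilon+\sqrt D$.

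Put $a=3\eta k$. If $q$ and $q+a\mathbf 1$ are both block indices, a line parallel to $e_0$ has equally many lattice points in the two blocks. Therefore the probability that $Q^*+a\mathbf 1$ is a block index while $(\ell_0,Q^*+a\mathbf 1)$ is not usable is also at most $2\varepsilon+\sqrt D$. The probability that $Q^*+a\mathbf 1$ is not a block index is at most $3r\eta+2\sqrt D$.

If both pairs are usable, then $\alpha(Q^*+a\mathbf 1)<\beta(Q^*)$, since $t$ decreases in direction $\mathbf 1$. Replacing $Q^*$ by a uniform index gives (6.5).

(3) We now prove that
$$
\Pr\{I(X)\cap I(Y)=\emptyset\}\ge1-2\varepsilon-2\sigma-O(\sqrt D). \tag{6.6}
$$

Here $i$ ranges over $1,\dots,r$. Let $R_i$ be the row of blocks in direction $e_i$ that contains $Q$. Call a point *$i$-heavy* if its block has conditional probability greater than $2/k$ given its line $\ell_i$. Call a block *$i$-thin* if it has conditional probability less than $1/(2k)$ given its row $R_i$.

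The function $\psi(z)=z\log z-z+1$ is nonnegative, and $\psi(z)\ge z/6$ outside $[1/2,2]$. For a probability vector $(p_1,\dots,p_k)$ of entropy $H$, we have $\log k-H=k^{-1}\sum_j\psi(kp_j)$. Since $H(Q_i\mid R_i)\ge H(Q_i\mid\ell_i)$, it follows that
$$
\Pr\{P\text{ is }i\text{-heavy}\}\le6D_i,\qquad \Pr\{Q\text{ is }i\text{-thin}\}\le6D_i .
$$

Call a block $q$ of positive probability *good* if it is not splittable, is not $i$-thin for any $i$, and satisfies
$$
\sum_i\Pr(P\text{ is }i\text{-heavy}\mid Q=q)\le\varepsilon .
$$
By Markov's inequality, $Q$ is good with probability at least $1-\sigma-O(D)$. So the block of $X$, and likewise that of $Y$, is good with probability at least $1-\sigma-O(\sqrt D)$.

Fix $\tau$, and let $A_\tau$ be the set of good blocks with $\alpha(q)\le\tau<\beta(q)$. Say that a line is *cut in $q$* if its part in $\Omega_q$ contains both a point of $E$ with $t\le\tau$ and a point of $E$ with $t>\tau$. As $t$ is monotone along the line, the line is cut in at most one block.

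For $q\in A_\tau$, the first condition in (6.3) holds, so the second fails. Therefore
$$
\sum_i\Pr(\ell_i\text{ is cut in }q\mid Q=q)\ge\sum_iH(T\mid\ell_i,\,Q=q)>2\varepsilon .
$$
Hence, for some $i$,
$$
\Pr(\ell_i\text{ is cut in }q\text{ and }P\text{ is not }i\text{-heavy}\mid Q=q)>\varepsilon/r. \tag{6.7}
$$
Let $A_{\tau,i}$ be the set of $q\in A_\tau$ satisfying (6.7).

Given $\ell_i$, and hence also given $R_i$, the probability that $\ell_i$ is cut in $Q$ and $P$ is not $i$-heavy is at most $2/k$. Each block of $A_{\tau,i}$ in the row contributes more than $(\varepsilon/r)/(2k)$ to this probability. So $A_{\tau,i}$ has at most $400r$ blocks in each row of direction $e_i$.

The coordinates of $W$ are independent, with densities at most $\|w\|_\infty^2/\eta$. Consequently, for every fixed $x$ and $\tau$, and for either sign,
$$
\Pr\{\lfloor k(x\pm W)\rfloor\in A_\tau\}\le r\cdot400r\cdot\frac{\|w\|^2_\infty}{\eta k}\le\varepsilon. \tag{6.8}
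$$

The points $X$ and $Y$ lie in different blocks. Suppose that both blocks are good and that $I(X)$ meets $I(Y)$. Then the left endpoint of one interval belongs to the other. It differs from the right endpoint of the other, because $t$ is injective. So the block of $Y$ lies in $A_{\alpha(X)}$, or the block of $X$ lies in $A_{\alpha(Y)}$. Condition on $X$ in the first case and on $Y$ in the second. By (6.8), each case has probability at most $\varepsilon$. This proves (6.6).

(4) The events in (6.4) and (6.6) together imply $\beta(X)<\alpha(Y)$. The same events for $(Y,Z)$ imply $\beta(Y)<\alpha(Z)$. Adding the event in (6.5), we would get
$$
\beta(X)<\alpha(Y)\le\beta(Y)<\alpha(Z)<\beta(X).
$$
So these five events cannot occur together, and $19\varepsilon+4\sigma+O(\sqrt D)\ge1$. The proposition follows. ∎

THEOREM 6.1. *There is an absolute constant $c>0$ such that, for $r\ge2$, every acyclic set $E\subset\{0,\dots,M-1\}^r$ satisfies*
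$$
|E|\le C(r)\,M^{\,r-c/(r\log r)},
$$
*where $C(r)$ depends only on $r$.*

*Proof.* Enlarging $M$ by a factor of at most $k$, we may assume that $M=k^J$. Let $P$ be uniform on the nonempty set $E$, and put
$$
\Gamma=\log\frac{rM^r}{|E|},\qquad Q^j=\lfloor P/k^{J-j}\rfloor\quad(1\le j\le J).
$$

We define binary functions $T^1,\dots,T^J$ of $P$ recursively. Write $\mathcal F_j=(Q^1,T^1,\dots,Q^j,T^j)$, with $\mathcal F_0$ trivial. Given $\mathcal F_{j-1}$, the point $P$ lies in an acyclic subset of a cube of side $k^{J-j+1}$, and $Q^j$ specifies its block. For this conditional law, let $T^j$ be an indicator satisfying (6.3) on each splittable block, and let $T^j=0$ on the other blocks.

Average the quantities $D_i$ and $\sigma$ of these conditional laws over $\mathcal F_{j-1}$, and sum over $j$. Denote the results by $\bar D_i$ and $\bar\sigma$. Proposition 6.1 gives
$$
\sum_{i=0}^r\bar D_i+\bar\sigma\ge c_0J. \tag{6.9}
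$$

Put
$$
h=\sum_jH(T^j\mid\mathcal F_{j-1},Q^j),\qquad \kappa_i=\sum_jH(T^j\mid\mathcal F_{j-1},Q^j,\ell_i).
$$
By construction,
$$
h\ge4\varepsilon\bar\sigma,\qquad \sum_{i=1}^r\kappa_i\le h/2,\qquad \kappa_0\le h. \tag{6.10}
$$

The variable $\mathcal F_J$ determines $P$, and the logarithms in (6.1) telescope over $j$. The chain rule therefore gives
$$
H(P\mid\ell_i)\le\log M-\bar D_i+\kappa_i .
$$
At most $rM^{r-1}$ lines of each direction meet the lattice cube, so $H(P\mid\ell_i)\ge\log M-\Gamma$. Hence
$$
\bar D_i\le\Gamma+\kappa_i\qquad(i=0,\dots,r). \tag{6.11}
$$

On the other hand, the chain rule and (6.2) give
$$
r\log M\ge H(P)=\sum_jH(Q^j\mid\mathcal F_{j-1})+h\ge r\log M-\sum_{i=1}^r\bar D_i+h .
$$
Together with (6.10) and (6.11), this yields
$$
h\le\sum_{i=1}^r\bar D_i\le r\Gamma+h/2 .
$$
Thus $h\le2r\Gamma$. It follows that $\sum_{i\ge1}\bar D_i\le2r\Gamma$, $\bar D_0\le3r\Gamma$ and $\bar\sigma\le50r\Gamma$.

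Now (6.9) gives
$$
\Gamma\ge\frac{c_0J}{55r}=\frac{c_0\log M}{55\,r\log k}.
$$
Since $\log k=O(\log r)$, the theorem is proved. ∎

## 7. The Dimension of the Set of Weakly Minimal Points

We return to preferences on $\mathbb R^n$. Let $c$ be the constant of Theorem 6.1, decreased if necessary so that $c\le1$.

THEOREM 7.1. *Let $K\in\mathcal K(\mathbb R^n)$ and $m=m(K)<\infty$. Put $\gamma=c/(m\log m)$. There is a constant $C(K)$ with the following property. For every closed set $S$ and all $0<\rho\le R$, the part of $\operatorname{W-Min}_KS$ in any ball of radius $R$ can be covered by*
$$
C(K)\,(R/\rho)^{n-1-\gamma}
$$
*balls of radius $\rho$. In particular, $\delta(K)\le n-1-\gamma$.*

*Proof.* Put $r=m-1$. By Proposition 3.1, there are linear coordinates $(x,y,z)\in\mathbb R^r\times\mathbb R^{n-m}\times\mathbb R$ in which $u=(0,0,1)$ and
$$
(e_i,0,0)\in\operatorname{int}K\qquad(i=0,\dots,r).
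$$
We use the maximum norm in these coordinates, which affects only $C(K)$. Choose an integer $L$ such that the closed balls of radius $1/L$ about these $m$ vectors and about $u$ lie in $\operatorname{int}K$.

Translations and dilations preserve antichains. It is therefore enough to cover an antichain $A\subset[0,1)^n$, for each positive integer $M$, by $C(K)M^{n-1-\gamma}$ sets of diameter at most $1/M$.

Divide the cube $[0,1)^{n-1}$ of the variables $(x,y)$ into cells of side $1/(LM)$. Two points of $A$ over the same cell have $z$-coordinates differing by less than $1/M$. Otherwise their difference, divided by its $z$-coordinate, would be within $1/L$ of $u$. So it suffices to count the occupied cells.

Fix the $y$-index of a cell and the residue $\omega\in\{0,\dots,L-1\}^r$ of its $x$-index modulo $L$. There are $L^{n-1}M^{n-m}$ choices. For each choice, let $E$ be the set of $P\in\{0,\dots,M-1\}^r$ for which the cell with $x$-index $\omega+LP$ is occupied. Select a point $a_P\in A$ over that cell, and put $t(P)=-z(a_P)$.

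Suppose that $P,P'\in E$ and $P'-P=se_i$ with an integer $s\ge1$. Then
$$
a_{P'}-a_P=\frac sM\big((e_i,0,0)+\xi\big)+\big(t(P)-t(P')\big)u,\qquad\|\xi\|\le1/L .
$$
The first term lies in $\operatorname{int}K$. If $t(P)\ge t(P')$, then by (2.1) so does the sum, which is impossible for an antichain. Hence $E$ is acyclic.

For $m\ge3$, Theorem 6.1 gives $|E|\le C(r)M^{r-\gamma}$. For $m=2$ we have $|E|\le1$, which is stronger. Summing over the $L^{n-1}M^{n-m}$ choices completes the proof. ∎

Theorems 4.1 and 7.1 together give (1.1). Combining Theorem 7.1 with Propositions 3.1 and 3.2, we also obtain the following dichotomy.

COROLLARY 7.1. *For $K\in\mathcal K(\mathbb R^n)$ the following are equivalent:*

(i) *the relation $\gg_K$ has no cycles;*

(ii) *there is a linear function $l$ such that $x\gg_Ky$ implies $l(x)>l(y)$;*

(iii) *$\delta(K)=n-1$;*

(iv) *$\dim_H\operatorname{W-Min}_KS>n-1-c/(n\log n)$ for some closed set $S$.*

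COROLLARY 7.2. *For each $n\ge3$ there is a union $K$ of three polyhedral cones with a common interior point such that $n-2<\delta(K)<n-1$. For a union of two closed convex cones, different from $\mathbb R^n$, with a common interior point, $\delta(K)$ is $n-1$ or $n-2$.*

*Proof.* The first assertion follows from Theorems 4.1 and 7.1 with $m=3$.

Let $K=K_1\cup K_2$, and let $u$ be interior to both cones. If $x\in\operatorname{int}K$, then $x-\lambda u$ lies in some $K_j$ for a small $\lambda>0$. So $\operatorname{int}K=\operatorname{int}K_1\cup\operatorname{int}K_2$. The intersection of a supporting hyperplane of $K_1$ with one of $K_2$ is thus an antichain, and $\delta(K)\ge n-2$.

If there are no cycles, Proposition 3.2 applies. If there is a cycle, adding up its steps within each of the two cones gives $m(K)=2$. The bound $|E|\le1$ in the proof of Theorem 7.1 then gives $\delta(K)\le n-2$. ∎

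*Remark 7.1.* Suppose that a vector optimization problem with a cone $K\in\mathcal K(\mathbb R^n)$ has a bounded set of feasible values. If the preference has a cycle, Theorem 7.1 shows that $O(\rho^{-(n-1-\gamma)})$ points approximate all weakly minimal values to within $\rho$. No regularity of the objective or the constraints is needed. The shape of the cone enters the exponent only through the length of its shortest cycle.
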